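\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\mL}{\mathcal{L}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\gap}{\mathfrak{G}}
\newcommand{\erg}{\mathrm{erg}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Half-Step Analysis of Fully Preconditioned ADMM\\
with Relaxation in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADMM) is often used with the
relaxation of Eckstein and Bertsekas and with preconditioners in both
subproblems. By a theorem of H.~Sun \cite{Sun}, this iteration converges weakly
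in Hilbert spaces, and its ``partial'' primal-dual gap has ergodic rate
$\mO(1/k)$. We give a short, self-contained proof of the full theorem. One
subgradient inequality for each subproblem shows that two energies interlace.
The first is a sum of three squares and gives the weak convergence. The second
gives the rate, with a constant no larger than the original one. The argument
does not separate underrelaxation from overrelaxation, and it does not use the
customary monotonicity estimate between consecutive iterates.
\end{abstract}

\section{Introduction}

ADMM goes back to Glowinski and Marroco \cite{GM} and to Gabay and Mercier
\cite{GaM}. It is a splitting method for the problem
\begin{equation}\label{eq:primal}
\min_{u\in X,\ p\in Y} F(u)+G(p)\quad\text{subject to}\quad Au+Bp=c .
\end{equation}
Here $X,Y,Z$ are real Hilbert spaces, $F$ and $G$ are proper, convex and lower
semicontinuous, $A:X\to Z$ and $B:Y\to Z$ are bounded linear operators, and
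$c\in Z$. The Lagrangian is
\[
\mL(u,p,\lambda)=F(u)+G(p)+\scp{\lambda}{Au+Bp-c}.
\]
A point $x^*=(u^*,p^*,\lambda^*)$ is a saddle point if
$\mL(u^*,p^*,\lambda)\le\mL(u,p,\lambda^*)$ for all $(u,p,\lambda)$, or
equivalently if
\begin{equation}\label{eq:kkt}
-A^*\lambda^*\in\partial F(u^*),\qquad -B^*\lambda^*\in\partial G(p^*),\qquad
Au^*+Bp^*=c .
\end{equation}
In that case $(u^*,p^*)$ solves \eqref{eq:primal}. As in \cite{Sun}, the
existence of a saddle point is a standing assumption.

Fix $r>0$ and bounded self-adjoint operators $N$ on $X$ and $M$ on $Y$ such that
\begin{equation}\label{eq:PQ}
P:=N-rA^*A\ge0,\qquad Q:=M-rB^*B\ge0 .
\end{equation}
We write $\|u\|_P^2=\scp{Pu}{u}$ and $\|p\|_Q^2=\scp{Qp}{p}$. Starting from any
$x^0$, the fully preconditioned ADMM with the relaxation of \cite{EB} generates
$x^k=(u^k,p^k,\lambda^k)$ by
\begin{equation}\label{eq:admm}\tag{rpFADMM}
\left\{\begin{aligned}
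u^{k+1}&=(N+\partial F)^{-1}\bigl[Pu^k-A^*(\lambda^k+rBp^k-rc)\bigr],\\
p^{k+1}&=(M+\partial G)^{-1}\bigl[Qp^k-B^*\bigl(\lambda^k+r\rho_k(Au^{k+1}-c)
          -r(1-\rho_k)Bp^k\bigr)\bigr],\\
\lambda^{k+1}&=\lambda^k+r\rho_k(Au^{k+1}-c)-r(1-\rho_k)Bp^k+rBp^{k+1}.
\end{aligned}\right.
\end{equation}
Throughout, the relaxation parameters satisfy
\begin{equation}\label{eq:rho}
0<\rho_0\le\rho_1\le\cdots,\qquad \rho^*:=\lim_{k\to\infty}\rho_k<2,
\end{equation}
and we suppose that
\begin{equation}\label{eq:lip}
(N+\partial F)^{-1},\ (M+\partial G)^{-1}\ \text{ are single-valued,
everywhere defined and Lipschitz.}
\end{equation}
The hypothesis in \cite{Sun} is that $rA^*A+\partial F$ and $rB^*B+\partial G$
are strongly monotone. This implies \eqref{eq:lip}, because by \eqref{eq:PQ} the
maximal monotone operators $N+\partial F$ and $M+\partial G$ are then strongly
monotone too. Progress is measured by the ``partial'' gap of $x=(u,p,\lambda)$
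with respect to a saddle point $x^*$,
\[
\gap_{x^*}(x):=\mL(u,p,\lambda^*)-\mL(u^*,p^*,\lambda).
\]

The main theorem of \cite{Sun}, Theorem~4.2 there, states that the iterates and
their averages converge weakly to a saddle point, and bounds the gap of the
averages by an explicit constant times $1/k$. The argument for it estimates the
gap over a whole iteration, with separate energies for $\rho_k<1$ and
$\rho_k\ge1$. This leaves the mixed term
$\scp{B(p^{k+1}-p^k)}{\lambda^{k+1}-\lambda^k}$, which is controlled by
monotonicity of $\partial G$ at two consecutive iterates, Young's inequality,
and a correction $\|p^k-p^{k-1}\|_Q^2$ to the energy. The closest other work we
know is that of Adona, Gon\c{c}alves and Melo \cite{AGM}, who prove complexity
bounds for the same iteration in finite dimensions with constant $\rho_k$; see
also \cite{FHLY}. They use a hybrid proximal extragradient framework and treat
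the same mixed term by the same means \cite[Lemma~3.2]{AGM}. For Hilbert space
results without relaxation we refer to \cite{BBC,BS}.

Our contribution is a proof in which the mixed term does not arise. First, we
estimate the two subproblems separately and compare each only with a saddle
point. This takes a few lines and covers all $\rho_k\in(0,2)$ at once. Second, we
prove convergence for the shifted triple $(u^{k+1},p^k,\lambda^k)$. Its energy is
a sum of squares in which $\rho_k$ enters through a single weight $1/\rho_k$, and
we never need to show that $B(p^{k+1}-p^k)$ or $\lambda^{k+1}-\lambda^k$ tends to
zero. Third, adding the same two estimates in the other order gives the rate for
the original, unshifted averages. Only elementary convex analysis and weak
compactness are used. The shift and the auxiliary variables are known devices,
and Remark~\ref{rem:credit} gives their sources.

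Section~\ref{sec:gap} contains the two estimates. In Section~\ref{sec:conv} we
deduce Theorem~\ref{thm:weak}, Theorem~\ref{thm:rate} and
Corollary~\ref{cor:const}, which together contain \cite[Theorem~4.2]{Sun}.

\section{Gap estimates for the two half steps}\label{sec:gap}

Set
\[
v^k:=\lambda^k-rBp^k,\qquad e^k:=Au^{k+1}+Bp^k-c .
\]
The last line of \eqref{eq:admm} says that
\begin{equation}\label{eq:v}
v^{k+1}=v^k+r\rho_ke^k ,
\end{equation}
and it turns the second line into
$p^{k+1}=(M+\partial G)^{-1}[Qp^k-B^*v^{k+1}]$. Since $M=Q+rB^*B$ and
$N=P+rA^*A$, the two subproblems read
\begin{align}
Q(p^{k-1}-p^k)-B^*\lambda^k&\in\partial G(p^k) &&(k\ge1),\label{eq:G}\\
P(u^k-u^{k+1})-A^*(\lambda^k+re^k)&\in\partial F(u^{k+1}) &&(k\ge0).\label{eq:F}
\end{align}

Let $x^*$ be any saddle point and put $v^*=\lambda^*-rBp^*$. A hat denotes the
deviation from this point: $\hat u^k=u^k-u^*$, $\hat v^k=v^k-v^*$, and so on. By
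\eqref{eq:kkt}, the convex functions
\[
f(u):=F(u)-F(u^*)+\scp{\lambda^*}{A(u-u^*)},\qquad
g(p):=G(p)-G(p^*)+\scp{\lambda^*}{B(p-p^*)}
\]
are nonnegative, and $\gap_{x^*}(x)=f(u)+g(p)$. The two energies are
\begin{align*}
E_k&:=\tfrac12\|\hat u^k\|_P^2+\tfrac12\|\hat p^{k-1}\|_Q^2
      +\frac{\|\hat v^k\|^2}{2r\rho_k} &&(k\ge1),\\
V_k&:=\tfrac12\|\hat u^k\|_P^2+\tfrac12\|\hat p^{k}\|_Q^2
      +\frac{\|\hat v^k\|^2}{2r\rho_k}+\scp{\hat\lambda^k}{B\hat p^k} &&(k\ge0).
\end{align*}
We write $E_k(x^*)$ when the choice of the saddle point matters.

\begin{theorem}\label{thm:gap}
For every saddle point $x^*$, the iteration \eqref{eq:admm} satisfies
\begin{align}
g(p^k)+\tfrac12\|p^k-p^{k-1}\|_Q^2&\le E_k-V_k &&(k\ge1),\label{eq:halfp}\\
f(u^{k+1})+\tfrac12\|u^{k+1}-u^k\|_P^2+\tfrac r2(2-\rho_k)\|e^k\|^2
  &\le V_k-E_{k+1} &&(k\ge0).\label{eq:halfu}
\end{align}
In particular, $V_0\ge E_1\ge V_1\ge E_2\ge\cdots\ge0$.
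\end{theorem}

\begin{proof}
We use the identity $2\scp{Q(a-b)}{b}=\|a\|_Q^2-\|b\|_Q^2-\|a-b\|_Q^2$ and its
analogue for $P$. The subgradient inequality for \eqref{eq:G}, tested at $p^*$,
is
\[
g(p^k)\le\scp{Q(\hat p^{k-1}-\hat p^k)}{\hat p^k}-\scp{\hat\lambda^k}{B\hat p^k}
 =E_k-V_k-\tfrac12\|p^k-p^{k-1}\|_Q^2 .
\]
This is \eqref{eq:halfp}. The subgradient inequality for \eqref{eq:F}, tested at
$u^*$, is
\[
f(u^{k+1})\le\scp{P(\hat u^k-\hat u^{k+1})}{\hat u^{k+1}}
 -\scp{\hat\lambda^k+re^k}{A\hat u^{k+1}} .
\]
We insert $A\hat u^{k+1}=e^k-B\hat p^k$ in the last term and then use
\eqref{eq:v}:
\begin{align*}
-\scp{\hat\lambda^k+re^k}{e^k-B\hat p^k}
&=\scp{\hat\lambda^k}{B\hat p^k}-\scp{\hat v^k}{e^k}-r\|e^k\|^2\\
&=\scp{\hat\lambda^k}{B\hat p^k}
  +\frac{\|\hat v^k\|^2-\|\hat v^{k+1}\|^2}{2r\rho_k}
  -\tfrac r2(2-\rho_k)\|e^k\|^2 .
\end{align*}
Since $1/\rho_k\ge1/\rho_{k+1}$, this gives \eqref{eq:halfu}. The final claim
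holds because both left-hand sides, and all $E_k$, are nonnegative.
\end{proof}

\section{Weak convergence and ergodic convergence rate}\label{sec:conv}

We first record that a saddle point $(u,p,\lambda)$ is determined by $Pu$, $Qp$
and $v=\lambda-rBp$, and that the iterates can be recovered in the same way.
Define $\Phi(a,b,v)=(u,p,\lambda)$ by
\[
p=(M+\partial G)^{-1}[b-B^*v],\qquad \lambda=v+rBp,\qquad
u=(N+\partial F)^{-1}[a-A^*(\lambda+rBp-rc)].
\]
This map is Lipschitz by \eqref{eq:lip}. For $k\ge1$ and every saddle point
$x^*$, the iteration and \eqref{eq:kkt} give, respectively,
\begin{equation}\label{eq:Phi}
z^k:=(u^{k+1},p^k,\lambda^k)=\Phi(Pu^k,Qp^{k-1},v^k),\qquad
x^*=\Phi(Pu^*,Qp^*,v^*).
\end{equation}

\begin{lemma}\label{lem:cluster}
The sequence $\{z^k\}$ is bounded, $e^k\to0$ strongly, and the weak limit of any
weakly convergent subsequence of $\{z^k\}$ is a saddle point.
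\end{lemma}

\begin{proof}
Recall that $\|Pu\|^2\le\|P\|\,\|u\|_P^2$, and likewise for $Q$. As $E_k\le E_1$
and $\rho_k<2$, the sequence $(Pu^k,Qp^{k-1},v^k)$ is bounded. By \eqref{eq:Phi},
so is $\{z^k\}$. The right-hand sides in Theorem~\ref{thm:gap} tend to zero, and
$2-\rho_k\ge2-\rho^*>0$. Hence, strongly,
\[
e^k\to0,\qquad \xi^k:=P(u^k-u^{k+1})-rA^*e^k\to0,\qquad
\eta^k:=Q(p^{k-1}-p^k)\to0 .
\]
By \eqref{eq:G} and \eqref{eq:F}, $(\xi^k,\eta^k)$ is a subgradient of
$\mL(\cdot,\cdot,\lambda^k)$ at $(u^{k+1},p^k)$. So for every $(u,p,\lambda)$,
\[
\mL(u^{k+1},p^k,\lambda)\le\mL(u,p,\lambda^k)+\scp{\xi^k}{u^{k+1}-u}
 +\scp{\eta^k}{p^k-p}+\scp{e^k}{\lambda-\lambda^k}.
\]
The three inner products tend to zero. If a subsequence of $\{z^k\}$ converges
weakly to $(u',p',\lambda')$, then weak lower semicontinuity of
$\mL(\cdot,\cdot,\lambda)$ yields $\mL(u',p',\lambda)\le\mL(u,p,\lambda')$. Thus
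$(u',p',\lambda')$ is a saddle point.
\end{proof}

\begin{theorem}\label{thm:weak}
Assume \eqref{eq:PQ}--\eqref{eq:lip} and that $\mL$ has a saddle point. Then the
iterates $x^k$ of \eqref{eq:admm} converge weakly to a saddle point
$(u^*,p^*,\lambda^*)$, and $(u^*,p^*)$ solves \eqref{eq:primal}.
\end{theorem}

\begin{proof}
We follow Opial's argument \cite{Op}. Let $x'$ and $x''$ be weak limits of two
subsequences of $\{z^k\}$, and put $v'=\lambda'-rBp'$, $v''=\lambda''-rBp''$.
Both are saddle points by Lemma~\ref{lem:cluster}. By Theorem~\ref{thm:gap}, the
difference
\begin{align*}
E_{k+1}(x')-E_{k+1}(x'')
={}&\bigl\langle P(u''-u'),\,u^{k+1}-\tfrac{u'+u''}2\bigr\rangle
   +\bigl\langle Q(p''-p'),\,p^{k}-\tfrac{p'+p''}2\bigr\rangle\\
  &+\frac1{r\rho_{k+1}}\bigl\langle v''-v',\,v^{k+1}-\tfrac{v'+v''}2\bigr\rangle
\end{align*}
therefore converges. Since $v^{k+1}-v^k=r\rho_ke^k\to0$, its limits along the two
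subsequences are $-\delta$ and $\delta$, where
\[
\delta=\tfrac12\|u'-u''\|_P^2+\tfrac12\|p'-p''\|_Q^2
 +\frac{\|v'-v''\|^2}{2r\rho^*}.
\]
So $\delta=0$, that is, $(Pu',Qp',v')=(Pu'',Qp'',v'')$, and \eqref{eq:Phi} gives
$x'=x''$. The bounded sequence $\{z^k\}$ thus has exactly one weak subsequential
limit, and converges weakly to it. Shifting the index of the first component
does not change the limit.
\end{proof}

The second energy now gives the rate.

\begin{theorem}\label{thm:rate}
Under the assumptions of Theorem~\ref{thm:weak}, fix $m\ge0$ and set
$x^k_{\erg}=\frac1k\sum_{j=m+1}^{m+k}x^j$. Then $\{x^k_{\erg}\}$ converges weakly
to the weak limit of $\{x^k\}$. For every saddle point $x^*$ and every $k\ge1$,
\[
0\le\gap_{x^*}(x^k_{\erg})\le\frac{V_m}{k}.
\]
\end{theorem}

\begin{proof}
Ces\`aro means preserve weak limits. Adding \eqref{eq:halfu} with index $j-1$ to
\eqref{eq:halfp} with index $j$ gives $f(u^j)+g(p^j)\le V_{j-1}-V_j$ for $j\ge1$.
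Since $f$ and $g$ are nonnegative and convex, and $V_{m+k}\ge0$,
\[
0\le\gap_{x^*}(x^k_{\erg})
\le\frac1k\sum_{j=m+1}^{m+k}\bigl(f(u^j)+g(p^j)\bigr)
\le\frac{V_m-V_{m+k}}k\le\frac{V_m}k . \qedhere
\]
\end{proof}

The averages in \cite[Theorem~4.2]{Sun} are those with $m=1$. It remains to
recover the two constants stated there, where $P$ and $Q$ are written as $rS^*S$
and $rH^*H$.

\begin{corollary}\label{cor:const}
Let $m=1$ and put
\[
d=\frac r2\|B\hat p^1\|^2+\frac1{2r}\|\hat\lambda^1\|^2,\qquad
R=\tfrac12\|\hat u^1\|_P^2+\tfrac12\|\hat p^1\|_Q^2
  +\Bigl(\frac1{\rho_1}-\frac12\Bigr)\|p^1-p^0\|_Q^2 .
\]
Then $\gap_{x^*}(x^k_{\erg})\le C/k$, where
\[
C=\begin{cases}
\displaystyle R+d+\frac{1-\rho_1}{2r\rho_1}\|\hat v^1\|^2
   &\text{if }0<\rho_1<1,\\[3mm]
\displaystyle R+\frac d{\rho_1}
   +\frac{\rho_1-1}{2r\rho_1}\|\hat\lambda^1+rB\hat p^1\|^2
   &\text{if }1\le\rho_1<2.
\end{cases}
\]
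\end{corollary}

\begin{proof}
From $\frac1{2r}\|\hat\lambda^1\pm rB\hat p^1\|^2
=d\pm\scp{\hat\lambda^1}{B\hat p^1}$ we obtain
\[
C-V_1=\Bigl(\frac1{\rho_1}-\frac12\Bigr)\|p^1-p^0\|_Q^2
 +\max\Bigl\{0,\,1-\frac1{\rho_1}\Bigr\}\,d\ \ge\ 0 . \qedhere
\]
\end{proof}

\begin{remark}
The bounds of \cite[Theorem~2.3]{Sun}, for $P=Q=0$ and $m=0$, follow as well. By
the same expansion, both constants there equal
$V_0-\frac{2-\rho_0}{\rho_0}\,t$ with
$t=-\scp{B(p^1-p^0)}{\lambda^1-\lambda^0}$. If the term with $e^0$ is kept in the
proof of Theorem~\ref{thm:rate}, our constant becomes
$V_0-\frac r2(2-\rho_0)\|e^0\|^2$. This is no larger, because
$4rt\le\|v^1-v^0\|^2=r^2\rho_0^2\|e^0\|^2\le2r^2\rho_0\|e^0\|^2$.
\end{remark}

We end with the sources of the ingredients used above.

\begin{remark}\label{rem:credit}
For $P=Q=0$, the sequence $v^k+rc$ is the Douglas--Rachford sequence for the dual
problem \cite{Ga,EB}, and the decrease of $E_k$ reflects its classical Fej\'er
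monotonicity. The variable $v^k$ is also used in \cite{Sun}. Lin, Goulart and
Furieri \cite{LGF} use this sequence, the residual $e^k$ and the weight
$1/(r\rho_k)$ to treat varying parameters in finite dimensions, without proximal
terms.

The shifted order of the variables underlies the interpretation of ADMM as a
degenerate proximal point method \cite{BS,BCLN,SYZZ}, where the whole iterate is
recovered through a Lipschitz resolvent, as in \eqref{eq:Phi}. It also gives the
short rate proof of Lu and Yang \cite{LY} for plain ADMM. The relaxation in
\cite{BCLN,SYZZ} acts on all variables, including the centers of the proximal
terms. In \eqref{eq:admm} it acts on $v^k$ alone, so the two methods differ in
general. Xiao, Chen and Li \cite[Section~3]{XCL} write down both in shifted order
and analyse the former. Relaxation of only the dual variable in proximal point
methods is studied by Ma \cite{Ma}.

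Finally, up to the sign of the multiplier, $2V_k$ is the quadratic form in
\cite[(17)]{AGM}; compare \cite{FHLY,Sun}. What we have not found in earlier work
is the interlacing of $V_k$ with $E_k$ in Theorem~\ref{thm:gap}, which replaces
the estimate of the mixed term.
\end{remark}

\section{Conclusions}

The weak convergence and the ergodic rate of fully preconditioned ADMM with
relaxation both follow from the half-step inequalities \eqref{eq:halfp} and
\eqref{eq:halfu}. Summed from $E_k$ to $E_{k+1}$, they control the iterates.
Summed from $V_k$ to $V_{k+1}$, they control the gap. The proof needs only the
resolvents that the algorithm evaluates to be Lipschitz, and a single constant
$V_1$ serves for all admissible relaxation parameters.

\end{document}
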